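# Sharp smoothing thresholds for the Tweedie kernel estimator of semicontinuous mixed densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tweedie kernel estimator of Lyu, Ouimet and Feng averages compound Poisson–Gamma kernels whose dispersion serves as the bandwidth. We ask whether increasing this bandwidth makes the estimate smoother. The answer depends on the power $p\in(1,2)$. If $p\ge 3/2$, the estimate at a larger bandwidth is an average of monotone reparametrizations of the estimate at a smaller one. For every sample, its maximum and total variation are then nonincreasing in the bandwidth, and a decreasing estimate stays decreasing. If $p<3/2$, each of these properties fails for every pair of bandwidths. There is a second threshold at $4/3$: the coarse estimate is a Lipschitz function of the fine one in the uniform norm if and only if $p>4/3$. We also determine what remains of Silverman's theorem on the number of modes. For samples containing a zero, unimodality is preserved exactly when $p\ge3/2$, whereas two modes can become arbitrarily many at every power.

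**Keywords:** Asymmetric kernels, number of modes, scale space, Tweedie distribution, Wright function.

## 1. Introduction

Kernel estimates are usually read on the understanding that a larger bandwidth removes detail and adds none. For the Gaussian kernel this is a theorem. The coarse estimate is a convolution of the fine one, and Silverman [18] showed that its number of modes is nonincreasing in the bandwidth. These facts underlie the critical-bandwidth test of multimodality and the scale-space methods of Chaudhuri and Marron [6]. They are special to the kernel. Babaud et al. [1] characterized the Gaussian by a property of this kind, Huckemann et al. [10] did the same for the wrapped Gaussian on the circle, and Hall, Minnotte and Zhang [9] showed that the mode count is not monotone for common compactly supported kernels. Botev, Grotowski and Kroese [5] obtained estimators that evolve by a diffusion by taking the diffusion as their definition.

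Asymmetric kernels are designed with a different aim, which is to match the support of the data. The beta and gamma estimators of Chen [7, 8] are the standard examples, and their theory mainly concerns risk as the bandwidth tends to zero; see [4, 16] for minimax results. Lyu, Ouimet and Feng [15] extended this approach to semicontinuous data. They use Tweedie kernels with power $p\in(1,2)$, which have an atom at zero, and they select $p$ together with the bandwidth. Their pointwise bias and variance expansions have the same orders for every $p$. The estimator is not a convolution, however, and the expansions do not say how the curves obtained from one sample at two bandwidths are related. To our knowledge, this question has not been studied.

The relation turns out to be governed by a ratio of two Wright functions. At $p=3/2$ this is a ratio of modified Bessel functions, whose complete monotonicity is known from work of Kent [13] and Ismail and Kelker [11]. Our factorization of the ratio follows the pattern of Kent's expansion of diffusion hitting times [14], with Mittag-Leffler variables [17] in place of exponential ones. It relies on the reality of the zeros of the Wright function [2, 3].

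In this paper, we determine the powers for which the bandwidth acts as a smoothing parameter in the sense above. For $p\ge3/2$, we construct an order-preserving Markov kernel that maps the fine estimate to the coarse one for all samples at once. For $p<3/2$, we show that no such kernel exists and that the corresponding shape properties fail on actual samples. For $p\le4/3$, the coarse estimate cannot even be recovered stably from the fine one. We also classify the cases in which a bound on the number of modes is inherited by larger bandwidths. The positive results need no smoothness assumption and hold at every sample size.

Section 2 introduces the estimator and the roughness criteria. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains auxiliary results, and Appendix B contains the proofs of the main results.

## 2. Tweedie kernel estimator and roughness criteria

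A distribution is *semicontinuous* if it has an atom $p_0\in(0,1)$ at zero and, conditionally on being positive, a density $f$. Fix $p\in(1,2)$. For $h>0$ and $x>0$, put
$$
\alpha=\frac{2-p}{p-1},\qquad \lambda_x=\frac{x^{2-p}}{h(2-p)},\qquad \beta_x=h(p-1)x^{p-1}.
$$
The Tweedie law with mean $x$ and dispersion $h$ has the following density with respect to $\delta_0+\mathrm dt$:
$$
K_h(0;x)=e^{-\lambda_x},\qquad K_h(t;x)=e^{-\lambda_x}\sum_{j\ge1}\frac{\lambda_x^j}{j!}\,\frac{t^{j\alpha-1}e^{-t/\beta_x}}{\Gamma(j\alpha)\beta_x^{j\alpha}},\quad t>0. \tag{2.1}
$$
Set $K_h(t;0)=\mathbb 1(t=0)$. Given a sample $X_1,\dots,X_n\ge0$, the estimator of [15] is
$$
\widehat g_h(x)=\frac1n\sum_{i=1}^nK_h(X_i;x),\qquad x\ge0.
$$
It is continuous on $[0,\infty)$ and tends to zero at infinity. Its value at the origin is the proportion of zeros, $\widehat p_0$.

We work in the natural parameter $s=1/\beta_x$. Define
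$$
c_h=\frac{h^{-(1+\alpha)}}{(2-p)(p-1)^\alpha},\qquad x_h(s)=\alpha c_hs^{-\alpha-1},\qquad A_h(s)=\exp(c_hs^{-\alpha}),
$$
$$
a_h(0)=1,\qquad a_h(t)=\frac1t\sum_{j\ge1}\frac{(c_ht^\alpha)^j}{j!\,\Gamma(j\alpha)},\quad t>0.
$$
The map $x_h$ is a decreasing bijection of $[0,\infty]$ onto itself. With the convention $0\cdot\infty=0$, formula (2.1) becomes
$$
K_h\bigl(t;x_h(s)\bigr)=\frac{a_h(t)e^{-st}}{A_h(s)},\qquad A_h(s)=1+\int_0^\infty a_h(t)e^{-st}\,\mathrm dt,\qquad s\in(0,\infty]. \tag{2.2}
$$

Throughout, $0<b<h$ are two arbitrary fixed bandwidths, and
$$
\rho=\frac{c_h}{c_b}=\Bigl(\frac bh\Bigr)^{1/(p-1)}\in(0,1),\qquad r(t)=\frac{a_h(t)}{a_b(t)}.
$$
Note that $r(0)=1$ while $r(0+)=\rho$. The thresholds $p=3/2$ and $p=4/3$ correspond to $\alpha=1$ and $\alpha=2$.

For a function $\varphi$ on $[0,\infty)$, write $\|\varphi\|$ for its uniform norm and $\mathrm{TV}(\varphi)$ for its total variation. A *mode* is a local maximum, possibly at the origin. The largest height that can be gained in $k$ climbs from left to right is
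$$
V_k(\varphi)=\sup\Bigl\{\sum_{i=1}^k\bigl(\varphi(y_i)-\varphi(x_i)\bigr):0\le x_1\le y_1\le\dots\le x_k\le y_k\Bigr\}.
$$
Thus $\varphi$ is nonincreasing exactly when $V_1(\varphi)=0$.

One observation already shows that there is something to prove. Take $X_1=1$ and $p=1.1$. The estimate peaks at $x=1$ for every bandwidth. Summing (2.1) gives a peak height of about $0.39$ at bandwidth $20/27$ and about $0.45$ at bandwidth $10/9$. Increasing the bandwidth by half has made the peak taller.

## 3. Main results

The first result identifies when the coarse kernel is an average of fine kernels. A Markov kernel $M$ is *stochastically increasing* if $M(x,(y,\infty))$ is nondecreasing in $x$ for every $y$.

**Theorem 3.1.**

(a) *If $p\ge3/2$, there is a unique Markov kernel $M$ on $[0,\infty)$ such that*
$$
K_h(t;x)=\int K_b(t;y)\,M(x,\mathrm dy),\qquad t\ge0, \tag{3.1}
$$
*for all $x\ge0$. It is stochastically increasing. For $x>0$, the law $M(x,\cdot)$ has mean $x$, is supported in $[0,x/\rho]$, and gives mass $(1-\rho)K_h(0;x)$ to the origin. If $Q_u(x)$ denotes its $u$-quantile, then $Q_u$ is nondecreasing and, for every sample,*
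$$
\widehat g_h(x)=\int_0^1\widehat g_b\bigl(Q_u(x)\bigr)\,\mathrm du,\qquad x\ge0. \tag{3.2}
$$

(b) *If $p<3/2$, there is no $x>0$ for which a probability measure $M(x,\cdot)$ satisfies (3.1).*

(c) *If the kernels on the two sides of (3.1) have different powers in $(1,2)$, then (3.1) fails for every $x>0$, every probability measure $M(x,\cdot)$ and any two bandwidths.*

The kernel $M$ is given explicitly in (B.1). Since (3.1) holds for each $t$, it also applies to versions of the estimator that reweight or discard the zeros.

Part (b) excludes one mechanism of smoothing. The next theorem shows that the smoothing properties themselves are lost, and that they are all lost at the same power.

**Theorem 3.2.** *The following statements are equivalent.*

(a) $p\ge3/2$.

(b) $\|\widehat g_h\|\le\|\widehat g_b\|$ *for every sample.*

(c) $\mathrm{TV}(\widehat g_h)\le\mathrm{TV}(\widehat g_b)$ *for every sample.*

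(d) $V_k(\widehat g_h)\le V_k(\widehat g_b)$ *for every sample and every $k\ge1$.*

(e) *For every sample, if $\widehat g_b$ is nonincreasing, then so is $\widehat g_h$.*

*Moreover, if $p<3/2$, then for each of* (b)–(e) *there is a semicontinuous distribution, with $f$ bounded and compactly supported, whose i.i.d. samples almost surely violate that property for all large $n$.*

The same averaging applies to the stochastic error. This gives simultaneous inference over bandwidths.

**Corollary 3.3.** *Suppose that $p\ge3/2$ and that the sample is i.i.d. from a semicontinuous distribution with bounded $f$. Let $g_h=\mathsf E\,\widehat g_h$. Then $h\mapsto\|\widehat g_h-g_h\|$ is nonincreasing for every realization. Hence, for any possibly random $q\ge0$,*
$$
\mathsf P\bigl(\|\widehat g_h-g_h\|\le q\ \text{ for all }h\ge b\bigr)=\mathsf P\bigl(\|\widehat g_b-g_b\|\le q\bigr).
$$

A constant-width band for the smoothed target, calibrated at the smallest candidate bandwidth, therefore remains valid after any data-driven choice of a larger bandwidth at the same power.

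We next count modes. Here the analogy with the Gaussian kernel breaks down at every power.

**Theorem 3.4.** *Let $p\in(1,2)$ and $N\ge1$.*

(a) *There is a semicontinuous distribution such that, almost surely for all large $n$, the estimate $\widehat g_b$ has exactly two modes and $\widehat g_h$ has at least $N$.*

(b) *There is an absolutely continuous distribution on $(0,\infty)$ such that, almost surely for all large $n$, the estimate $\widehat g_b$ has exactly one mode and $\widehat g_h$ has at least $N$.*

*In both cases the density can be taken bounded and compactly supported.*

The construction exploits the jump of $r$ at the origin. A very small positive observation acts like a group of zeros whose size depends on the bandwidth. At one bandwidth it can add a trend that hides oscillations which are visible at another. When $p\ge3/2$, modes can still be created in this way, but Theorem 3.2(d) bounds their combined height.

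**Corollary 3.5.** *Let $k\ge1$, and consider the assertion that $\widehat g_h$ has at most $k$ modes whenever $\widehat g_b$ has at most $k$ modes. It holds for all samples containing a zero if and only if $k=1$ and $p\ge3/2$. For samples without zeros, it fails for every $k$ and every $p$.*

The last result asks how much the passage from $b$ to $h$ can magnify a difference between two data sets. Let $C_p(b,h)\in[0,\infty]$ be the smallest constant such that
$$
\|\widehat g_h-\widehat g^{\,*}_h\|\le C_p(b,h)\,\|\widehat g_b-\widehat g^{\,*}_b\| \tag{3.3}
$$
for the estimates $\widehat g$ and $\widehat g^{\,*}$ computed from any two samples.

**Theorem 3.6.** *One has*
$$
\begin{cases}
C_p(b,h)=1, & 3/2\le p<2,\\
1<C_p(b,h)<\infty, & 4/3<p<3/2,\\
C_p(b,h)=\infty, & 1<p\le4/3.
\end{cases}
$$
*In the last case, no finite constant suffices even if the left side of (3.3) is replaced by $|\widehat g_h(x)-\widehat g^{\,*}_h(x)|$ for a single prescribed $x>0$.*

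## 4. Concluding remarks

The power of a Tweedie kernel determines what its bandwidth does to the estimate. On $[3/2,2)$, increasing the bandwidth is an order-preserving averaging operation. On $(4/3,3/2)$, it is a bounded linear operation that can amplify peaks. On $(1,4/3]$, it is unbounded. Both thresholds come from the function $r$. It stops being convex when $p<3/2$, and it has a pole in the closed right half-plane when $p\le4/3$.

When estimates are compared across bandwidths, these results favor a fixed power $p\ge3/2$. For such a power and a sample containing a zero, the bandwidths giving a unimodal estimate form a half-line or the empty set. For two or more modes, the analogous set need not be a half-line. Unimodality here includes the value $\widehat p_0$ at the origin, so it depends on the unit of measurement, although the theorems hold in every unit.

The results concern shape and do not rank the powers by estimation risk. The counterexamples are built for a given pair of bandwidths, and the violations they produce may be small. It remains to determine how often violations occur for a fixed smooth density as the bandwidths tend to zero, and how fast $C_p(b,h)$ grows as $p\downarrow4/3$.

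## Appendix A. Auxiliary results

For $\eta\in(0,1)$, let $S_\eta=\{0\}\cup[\eta,1/\eta]$. For a finite signed measure $\mu$ supported in some $S_\eta$, define
$$
L_h\mu(s)=\int a_h(t)e^{-st}\mu(\mathrm dt),\qquad P_h\mu=\frac{L_h\mu}{A_h},
$$
$$
D_h\mu(s)=\int\Bigl\{1-\frac t{x_h(s)}\Bigr\}a_h(t)e^{-st}\mu(\mathrm dt).
$$
These functions extend continuously to $[0,\infty]$, and $D_h\mu(\infty)=\mu(\{0\})$. If $\mu$ is the empirical measure, then $P_h\mu(s)=\widehat g_h(x_h(s))$. Since $A_h'=-x_hA_h$,
$$
A_h\,(P_h\mu)'=(L_h\mu)'+x_hL_h\mu=x_hD_h\mu. \tag{A.1}
$$
So the estimate decreases in $x$ where $D_h\mu>0$ and increases where $D_h\mu<0$.

Call a signed measure *admissible* if it is a multiple of $\delta_0$ plus a measure with a bounded density of compact support in $(0,\infty)$. We write $\widehat\sigma(t)=\int e^{-tu}\sigma(\mathrm du)$ for the Laplace transform of a measure $\sigma$.

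We use two known facts about the Wright function
$$
W(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j\alpha+\alpha+1)}.
$$
The first is Lemma 1 of [3], which builds on [2]. The second is due to Wright [19].

**Lemma A.1.** *Let $\alpha>0$.*

(a) *There are $0<z_1\le z_2\le\cdots$ with $\sum_k1/z_k<\infty$ such that $\Gamma(\alpha+1)W(z)=\prod_{k\ge1}(1+z/z_k)$.*

(b) *Put $Z=(\alpha z)^{1/(1+\alpha)}$. There is $C_\alpha>0$ such that, for each $\varepsilon>0$, uniformly as $|z|\to\infty$ in $|\arg z|\le\pi-\varepsilon$,*
$$
W(z)=C_\alpha Z^{-\alpha-1/2}e^{(1+1/\alpha)Z}\{1+O(|Z|^{-1})\}.
$$

Comparing series gives $a_h(t)=\alpha c_ht^{\alpha-1}W(c_ht^\alpha)$ for $t>0$. Hence
$$
r(t)=\rho\,\frac{W(\rho c_bt^\alpha)}{W(c_bt^\alpha)}=\rho\prod_{k\ge1}\Bigl(\rho+\frac{1-\rho}{1+c_bt^\alpha/z_k}\Bigr),\qquad t>0. \tag{A.2}
$$
In particular, $0<r<1$ on $(0,\infty)$.

**Lemma A.2.**

(a) *If $\alpha>1$, then $r''(t)<0$ for all sufficiently small $t>0$.*

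(b) *If $1<\alpha<2$, there are a finite signed measure $m$ on $[0,\infty)$ and a constant $C$ such that $\widehat m(t)=r(t)$ and $\widehat{|m|}(t)\le Cr(t)$ for all $t>0$.*

*Proof.* (a) Near the origin, (A.2) is a convergent power series in $t^\alpha$. It begins with $\rho-dt^\alpha$, where $d=\rho(1-\rho)c_b\sum_k1/z_k>0$. Therefore $r''(t)\sim-d\alpha(\alpha-1)t^{\alpha-2}$.

(b) Fix $\vartheta\in(\pi/2,\pi/\alpha)$ and put $\gamma=\alpha/(1+\alpha)\in(0,1)$. By Lemma A.1(a), the right side of (A.2) is analytic in $|\arg t|<\pi/\alpha$. By Lemma A.1(b) and $c_h<c_b$, there are $\kappa>0$ and $w_\infty>0$ such that $w(t)=r(t)e^{\kappa t^\gamma}$ satisfies
$$
w(t)=w_\infty+O(|t|^{-\gamma})\quad(|t|\to\infty),\qquad w(t)=\rho+O(|t|^\gamma)\quad(|t|\to0),
$$
uniformly in $|\arg t|\le\vartheta$. Thus
$$
w_0(t)=w(t)-w_\infty-\frac{\rho-w_\infty}{1+t}
$$
is $O(\min\{|t|^\gamma,|t|^{-\gamma}\})$ in that sector.

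Let $\mathcal C$ run from $\infty e^{-i\vartheta}$ to $0$ to $\infty e^{i\vartheta}$ along two rays, and set
$$
\omega_0(u)=\frac1{2\pi i}\int_{\mathcal C}e^{uz}w_0(z)\,\mathrm dz,\qquad u>0.
$$
This function is real by conjugate symmetry, and
$$
\int_0^\infty|\omega_0(u)|\,\mathrm du\le\frac1{2\pi|\cos\vartheta|}\int_{\mathcal C}|w_0(z)|\,\frac{|\mathrm dz|}{|z|}<\infty.
$$
By Fubini's theorem and Cauchy's formula, its Laplace transform at $t>0$ is $(2\pi i)^{-1}\int_{\mathcal C}w_0(z)(t-z)^{-1}\mathrm dz=w_0(t)$. It follows that $w=\widehat\omega$ for a finite signed measure $\omega$ on $[0,\infty)$.

Let $m$ be the convolution of $\omega$ with the positive stable law whose Laplace transform is $e^{-\kappa t^\gamma}$. Then $\widehat m=r$, and
$$
\widehat{|m|}(t)\le|\omega|([0,\infty))\,e^{-\kappa t^\gamma}=|\omega|([0,\infty))\,\frac{r(t)}{w(t)}.
$$
Finally, $w$ is positive and continuous on $(0,\infty)$ with positive limits at both ends, so it is bounded below. ∎

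**Lemma A.3.** *Let the law of $U\in[0,\infty]$ consist of possible atoms at $0$ and $\infty$ and a part with a nonincreasing density $\ell$. Let $A:(0,\infty]\to(0,\infty)$ be nonincreasing, and let $\Phi$ be bounded and nondecreasing on $(0,\infty]$. Then $\widetilde A(s)=\mathsf EA(s+U)$ is positive and nonincreasing, and*
$$
\widetilde\Phi(s)=\frac{\mathsf E\{(A\Phi)(s+U)\}}{\widetilde A(s)}
$$
*is bounded and nondecreasing.*

*Proof.* The claim about $\widetilde A$ is immediate. Write $\widetilde\Phi(s)=\mathsf E\Phi(Y_s)$, where $Y_s$ has the law of $s+U$ reweighted by $A$. It suffices to show that $\mathsf P(Y_s>z)$ is nondecreasing in $s$ for each finite $z$. This probability is $1$ when $s>z$. When $s\le z$, it equals
$$
\frac1{\widetilde A(s)}\Bigl\{\mathsf P(U=\infty)A(\infty)+\int_z^\infty A(v)\ell(v-s)\,\mathrm dv\Bigr\}.
$$
Both factors are nonnegative and nondecreasing in $s$. ∎

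**Lemma A.4.** *Let $\mu_n$ be finite nonnegative measures on a fixed $S_\eta$ that converge weakly to $\mu$. Then $P_h\mu_n$, $D_h\mu_n$ and $(D_h\mu_n)'$ converge uniformly on $[0,\infty]$ to the corresponding functions for $\mu$. In particular, this holds almost surely for the empirical measures of an i.i.d. sequence on $S_\eta$.*

*Proof.* The three integrands are jointly continuous on the compact set $S_\eta\times[0,\infty]$. As $s$ varies, they form compact subsets of $C(S_\eta)$, and weak convergence is uniform on such subsets. ∎

The next lemma provides a measure whose estimates are nearly flat. We will add small signed perturbations to it.

**Lemma A.5.** *Put $e_\eta=\int_0^\eta a_b(t)\,\mathrm dt$ and*
$$
\mu_\eta=(1+2e_\eta)\,\delta_0+\mathbb 1(\eta\le t\le1/\eta)\,\mathrm dt.
$$
*Then $P_b\mu_\eta\le1+2e_\eta$ and $D_b\mu_\eta\ge e_\eta>0$ on $[0,\infty]$. As $\eta\to0$, we have $e_\eta\to0$, and $P_h\mu_\eta(s)\to1$ and $D_h\mu_\eta(s)\to0$ for each $s\in(0,\infty)$.*

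*Proof.* Since $a_b(t)=O(t^{\alpha-1})$ near zero, $e_\eta\to0$. The Tweedie law has total mass $1$ and mean $x$. Hence, at any bandwidth, the integrals defining $P$ and $D$ take the values $1$ and $0$ on the measure $\delta_0+\mathrm dt$. This gives the upper bound and, by dominated convergence, the two limits.

For the lower bound, fix $s\in(0,\infty)$. Write $x=x_b(s)$ and $j(t)=(1-t/x)a_b(t)e^{-st}$, so that $1+\int_0^\infty j=0$. Then
$$
D_b\mu_\eta(s)=2e_\eta-\int_0^\eta j-\int_{1/\eta}^\infty j.
$$
The first integral is at most $e_\eta$. If $x\le1/\eta$, the second has a nonpositive integrand. If $x>1/\eta$, it equals $-1-\int_0^{1/\eta}j<0$. The bound extends to the endpoints by continuity. ∎

If $\nu$ is admissible, then for all sufficiently small $\varepsilon$ and $\eta$ the measures $\mu_\eta\pm\varepsilon\nu$ are nonnegative and admissible. After normalization, they are semicontinuous distributions.

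The last lemma is classical. We include Phragmén's argument.

**Lemma A.6.** *Let $\sigma$ be a signed measure on $[0,\infty)$ with $\widehat{|\sigma|}(1)<\infty$. If $|\widehat\sigma(\theta)|\le Ce^{-s\theta}$ for all $\theta\ge1$, then $\sigma$ vanishes on $[0,s)$.*

*Proof.* Let $v\in(0,s)$ not be an atom of $\sigma$. For $\theta\ge1$,
$$
\int\bigl\{1-\exp(-e^{\theta(v-u)})\bigr\}\sigma(\mathrm du)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{k\theta v}\,\widehat\sigma(k\theta).
$$
As $\theta\to\infty$, the left side tends to $\sigma([0,v))$ by dominated convergence. The right side is at most $C\{\exp(e^{-\theta(s-v)})-1\}$ in absolute value, which tends to zero. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 3.1

(a) Here $0<\alpha\le1$. The function $1/(1+t^\alpha)$ is the Laplace transform of a probability law with a nonincreasing density. For $\alpha=1$, this is the exponential law. For $\alpha<1$, it is the Mittag-Leffler law [17], whose density is
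$$
u\longmapsto\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{y^\alpha e^{-uy}}{y^{2\alpha}+2y^\alpha\cos\pi\alpha+1}\,\mathrm dy.
$$

Take independent variables $U_0,U_1,\dots$, each equal to $0$ with probability $\rho$. Otherwise, let $U_0=\infty$, and for $k\ge1$ let $U_k$ be $(c_b/z_k)^{1/\alpha}$ times a variable with the law above. Put $T=\sum_{k\ge0}U_k$. By (A.2),
$$
\mathsf Ee^{-tT}=r(t),\qquad t\ge0.
$$
Letting $t\downarrow0$ shows that $\mathsf P(T=\infty)=1-\rho$.

We thus have $a_h(t)e^{-st}=a_b(t)\,\mathsf Ee^{-(s+T)t}$. Integrating against $\delta_0+\mathrm dt$ gives $A_h(s)=\mathsf EA_b(s+T)$. Consequently,
$$
\int\varphi(y)\,M\bigl(x_h(s),\mathrm dy\bigr)=\frac{\mathsf E\bigl[A_b(s+T)\,\varphi\bigl(x_b(s+T)\bigr)\bigr]}{\mathsf EA_b(s+T)},\qquad s\in(0,\infty], \tag{B.1}
$$
defines a Markov kernel. Taking $\varphi=K_b(t;\cdot)$ and using (2.2) proves (3.1).

For uniqueness, divide (3.1) by $a_b(t)$ for $t>0$. Uniqueness of Laplace transforms then determines $M(x,\cdot)$ on $(0,\infty)$, and the remaining mass is at zero. Integrating (3.1) against $t\,\mathrm dt$ gives the mean. The support statement follows from $x_b(s+T)\le x_b(s)=x_h(s)/\rho$. The mass at zero is $\mathsf P(T=\infty)/A_h(s)=(1-\rho)K_h(0;x)$.

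Now let $\varphi$ be bounded, continuous and nonincreasing. Then $\Phi=\varphi\circ x_b$ is nondecreasing on $(0,\infty]$. Apply Lemma A.3 successively with $U_0,\dots,U_N$, starting from $A=A_b$. It shows that the right side of (B.1), with $T$ replaced by $U_0+\dots+U_N$, is nondecreasing in $s$. Since $A_b$ and $\Phi$ are bounded and continuous on $[s,\infty]$, we can let $N\to\infty$. Hence $\int\varphi\,\mathrm dM(x,\cdot)$ is nonincreasing in $x$, and $M$ is stochastically increasing. Its quantiles are therefore nondecreasing in $x$, and averaging (3.1) over the sample gives (3.2).

(b) Suppose that (3.1) holds at $x=x_h(s)>0$. Let $\widetilde M$ be the image of $M(x,\cdot)$ under $x_b^{-1}$. By (2.2),
$$
r(t)=A_h(s)\int_{(0,\infty)}e^{-(v-s)t}A_b(v)^{-1}\,\widetilde M(\mathrm dv),\qquad t>0.
$$
Thus $r$ is convex on $(0,\infty)$, which contradicts Lemma A.2(a).

(c) Let $\alpha$ and $\alpha^*$ correspond to the powers on the left and right. As $t\downarrow0$, the left side of (3.1) is asymptotic to a positive multiple of $t^{\alpha-1}$. By (2.2) and monotone convergence, the right side is either zero or asymptotic to a positive multiple of $t^{\alpha^*-1}$. Equality forces $\alpha=\alpha^*$. ∎

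### B.2. Proof of Theorem 3.2 and Corollary 3.3

Suppose that $p\ge3/2$. Identity (3.2) gives (b) at once. Each $Q_u$ maps an ordered tuple of points to an ordered tuple. Applying (3.2) to any sum in the definition of $\mathrm{TV}$ or $V_k$ therefore gives (c) and (d). Statement (e) follows from (d) with $k=1$.

For Corollary 3.3, note that $g_b$ is bounded when $f$ is. Taking expectations in (3.1) shows that
$$
\widehat g_h(x)-g_h(x)=\int(\widehat g_b-g_b)(y)\,M(x,\mathrm dy).
$$
This holds for every pair $b<h$, which proves the corollary.

Suppose from now on that $p<3/2$, so that $\alpha>1$.

*(i) Failure of (b).* Fix $s_0\in(0,\infty)$. By Lemma A.2(a), choose $\tau>0$ with $r''<0$ on $[\tau,4\tau]$. Define an admissible measure $\nu$ by
$$
a_b(t)\,\nu(\mathrm dt)=\int_\tau^{2\tau}\bigl(\delta_\theta-2e^{\tau s_0}\delta_{\theta+\tau}+e^{2\tau s_0}\delta_{\theta+2\tau}\bigr)(\mathrm dt)\,\mathrm d\theta.
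$$
Then
$$
L_b\nu(s)=\bigl(1-e^{-\tau(s-s_0)}\bigr)^2\int_\tau^{2\tau}e^{-s\theta}\,\mathrm d\theta\ge0
$$
for all $s$, while
$$
L_h\nu(s_0)=\int_\tau^{2\tau}e^{-s_0\theta}\{r(\theta)-2r(\theta+\tau)+r(\theta+2\tau)\}\,\mathrm d\theta<0.
$$
Fix a small $\varepsilon>0$ and put $\mu=\mu_\eta-\varepsilon\nu$. By Lemma A.5, for small $\eta$,
$$
\|P_b\mu\|\le1+2e_\eta<P_h\mu(s_0).
$$
Normalize $\mu$ and sample from it. By Lemma A.4, almost surely $\|\widehat g_b\|<\|\widehat g_h\|$ for all large $n$.

*(ii) A signed counterexample to (e).* We claim that there are an admissible $\nu$ and $s_0\in(0,\infty)$ such that
$$
D_b\nu\ge0\ \text{ on }[0,\infty],\qquad D_h\nu(s_0)<0. \tag{B.2}
$$
Suppose not. For $\theta,\tau>0$ and an integer $N\ge0$, let
$$
\sigma_\theta=\sum_{j=0}^N(-1)^j\binom Nj\frac{\delta_0-\delta_{\theta+j\tau}}{\theta+j\tau}.
$$
Its Laplace transform,
$$
\widehat\sigma_\theta(s)=\int_0^se^{-\theta u}(1-e^{-\tau u})^N\,\mathrm du,
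$$
is nonnegative and nondecreasing in $s$. Let $a_b\nu$ be the average of $\sigma_\theta$ over $\theta\in[\theta_0,\theta_0+\zeta]$, where $\theta_0,\zeta>0$. Then $\nu$ is admissible, and $D_b\nu\ge0$ by (A.1). By our supposition, $D_h\nu(s)\ge0$ for every $s\in(0,\infty)$.

Fix such an $s$, write $x=x_h(s)$, and put
$$
G(\theta)=r(\theta)e^{-s\theta}+x\,\frac{1-r(\theta)e^{-s\theta}}{\theta},\qquad\theta>0.
$$
By (A.1), $xD_h\nu(s)$ is the average of $\sum_j(-1)^j\binom NjG(\theta+j\tau)$ over the same range of $\theta$. Let $\zeta\downarrow0$, then divide by $\tau^N$ and let $\tau\downarrow0$. This gives $(-1)^NG^{(N)}(\theta_0)\ge0$ for all $N$ and $\theta_0$. By Bernstein's theorem, $G=\widehat\xi$ for a nonnegative measure $\xi$ on $[0,\infty)$.

Next, observe that
$$
G(\theta)-x\,\frac{1-e^{-s\theta}}{\theta}=e^{-s\theta}R_s(\theta),\qquad R_s(\theta)=r(\theta)+x_h(s)\,\frac{1-r(\theta)}\theta.
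$$
The left side is the Laplace transform of $\xi-x\,\mathbb 1(0\le u<s)\,\mathrm du$, and $R_s$ is bounded on $[1,\infty)$. By Lemma A.6, this signed measure vanishes on $[0,s)$. Hence
$$
R_s(\theta)=\int_{[s,\infty)}e^{-(u-s)\theta}\,\xi(\mathrm du)
$$
is convex in $\theta$. As $s\to\infty$, we have $x_h(s)\to0$, so $R_s\to r$ pointwise. Then $r$ is convex on $(0,\infty)$, contradicting Lemma A.2(a). This proves (B.2).

*(iii) Failure of (c), (d) and (e).* With $\nu$ from (B.2), fix a small $\varepsilon>0$ and put $\mu=\mu_\eta+\varepsilon\nu$. By Lemma A.5, for small $\eta$,
$$
D_b\mu\ge e_\eta>0\ \text{ on }[0,\infty],\qquad D_h\mu(s_0)<0.
$$
Normalize $\mu$ and sample from it. By Lemma A.4, almost surely for all large $n$, the estimate $\widehat g_b$ is strictly decreasing and $\widehat g_h$ is strictly increasing near $x_h(s_0)$. This violates (e), and it violates (d) for every $k$. Both curves start at $\widehat p_0$ and tend to zero, so also $\mathrm{TV}(\widehat g_b)=\widehat p_0<\mathrm{TV}(\widehat g_h)$. ∎

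### B.3. Proof of Theorem 3.4 and Corollary 3.5

*(i) Small oscillations at bandwidth $h$.* Fix $0<s_1<\dots<s_{2N}<\infty$. The functions
$$
t\longmapsto\{1-t/x_h(s_i)\}\,a_h(t)e^{-s_it},\qquad i=1,\dots,2N,
$$
are linearly independent on $[1,2]$. Hence there is a signed measure $\nu$, with a continuous density on $[1,2]$ and no mass elsewhere, such that $(-1)^{i-1}D_h\nu(s_i)>0$ for every $i$.

Put $\Delta=(1/\rho-1)/2>0$. Choose $\varepsilon>0$ small, with $\varepsilon\|D_b\nu\|\le\Delta/2$, and then choose $\eta$ small. By Lemma A.5, the nonnegative measure $\mu=\mu_\eta+\varepsilon\nu$ satisfies
$$
D_b\mu\ge-\Delta/2,\qquad(-1)^{i-1}D_h\mu(s_i)>0,\quad i=1,\dots,2N. \tag{B.3}
$$

*(ii) Replacing zeros by a small observation.* Write $\mu=q\delta_0+\mu^+$, where $q=1+2e_\eta\ge1$. Take $q_0=q/2$ for part (a) and $q_0=0$ for part (b). Put $w=(q-q_0)/\rho$, so that
$$
q_0+\rho w=q,\qquad q_0+w\ge q+\Delta. \tag{B.4}
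$$
For small $\tau>0$, define
$$
\mu^*=q_0\delta_0+\frac w{a_b(\tau)}\,\delta_\tau+\mu^+.
$$
Since $r(0+)=\rho$, the first relation in (B.4) gives $D_h\mu^*(s_i)\to D_h\mu(s_i)$ as $\tau\to0$. The alternating signs in (B.3) therefore persist for small $\tau$. They force a mode of $P_h\mu^*$ in each of the $N$ intervals $(s_{2i-1},s_{2i})$.

*(iii) The modes at bandwidth $b$.* Let $D=D_b\mu^*$, $F=D_b\mu^+$ and $B=\alpha c_b$. Then
$$
D(s)=F(s)+q_0+w\,(1-\tau s^{\alpha+1}/B)\,e^{-s\tau},
$$
$$
D'(s)=F'(s)-w\tau e^{-s\tau}\bigl\{1+s^\alpha(\alpha+1-s\tau)/B\bigr\}.
$$
Since $\mu^+$ is supported in $[\eta,1/\eta]$, we have $|F(s)|+|F'(s)|\le Ce^{-\eta s/2}$, with $C$ independent of $\tau$. By (B.3) and (B.4), $F+q_0+w\ge\Delta/2$. Put $s_*=\tau^{-1/(2\alpha+2)}$. For all sufficiently small $\tau$, the following hold.

1. On $[0,s_*]$, both $\tau s^{\alpha+1}$ and $s\tau$ are at most $\tau^{1/2}$. Hence $D>0$.
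2. On $[s_*,1/\tau]$, we have $D'\le Ce^{-\eta s_*/2}-w\tau/e<0$.
3. On $[1/\tau,(\alpha+2)/\tau]$, we have $D\le C+q_0+w-w\tau^{-\alpha}e^{-\alpha-2}/B<0$.
4. On $[(\alpha+2)/\tau,\infty)$, the expression in braces is at most $-1$. Hence $D'\ge w\tau e^{-s\tau}-Ce^{-\eta s/2}>0$.

Also $D(\infty)=q_0$. If $q_0>0$, then $D$ has exactly two zeros, both simple, and its signs are $+,-,+$. If $q_0=0$, then $D$ has exactly one zero in $[0,\infty)$, which is simple, and its signs are $+,-$. By (A.1), the corresponding function of $x$ has two modes in the first case, one of them at the origin. It has one mode in the second case.

*(iv) Passage to samples.* Fix such a $\tau$, and choose $\eta'$ so that $\mu^*$ is supported in $S_{\eta'}$ and $\eta'<\tau$. By Lemma A.4, the strict signs at the points $s_i$ persist under sufficiently close weak approximation on $S_{\eta'}$. When $q_0>0$, so do the simple zeros and sign pattern of $D$, since $D$ is nonzero at $0$ and $\infty$.

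When $q_0=0$, consider only approximating measures on $[\eta',1/\eta']$. For these, $D_b$ is negative whenever $x_b(s)<\eta'$. Lemma A.4 preserves the sign pattern on the remaining compact interval.

Now spread the atom at $\tau$ uniformly over a sufficiently short interval and normalize. The resulting distribution has the same properties. A second application of Lemma A.4, to its empirical measures, proves Theorem 3.4.

*(v) Proof of the corollary.* If the sample contains a zero, then $D_h$ of its empirical measure equals $\widehat p_0>0$ at $s=\infty$, so the origin is a mode. The estimate is real analytic and nonconstant on $(0,\infty)$, and it tends to zero at infinity. It therefore has no other mode exactly when it is nonincreasing.

The case $k=1$ now follows from Theorem 3.2(e), whose counterexamples contain zeros. The case $k\ge2$ follows from Theorem 3.4(a), and the last assertion follows from Theorem 3.4(b). ∎

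### B.4. Proof of Theorem 3.6

*(i) Reduction to signed measures.* We first show that $C_p(b,h)$ is the smallest constant $C$ such that
$$
\|P_h\nu\|\le C\,\|P_b\nu\| \tag{B.5}
$$
for all finitely supported signed measures $\nu$. If $\nu$ has rational weights and total mass zero, it is a multiple of a difference of two empirical measures. Real weights with total mass zero follow by continuity.

For a general $\nu$, subtract $\nu([0,\infty))\delta_t$ and let $t\to\infty$. This is legitimate because, at any bandwidth,
$$
\|P_h\delta_t\|=K_h(t;t)=t^{-1}K_{ht^{p-2}}(1;1)\sim(2\pi ht^p)^{-1/2}\longrightarrow0.
$$
The first equality follows from (A.1), and the second is a change of scale. The asymptotic relation is the saddlepoint approximation $K_\phi(1;1)\sim(2\pi\phi)^{-1/2}$ as $\phi\to0$; see [12] or [15, Lemma A.1]. The same reduction applies when the left side of (B.5) is evaluated at a single point.

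Taking $\nu=\delta_0$ shows that $C_p(b,h)\ge1$. If $p\ge3/2$, Theorem 3.1(a) gives equality. If $p<3/2$, a sample violating Theorem 3.2(b) gives $C_p(b,h)>1$.

*(ii) Finiteness for $4/3<p<3/2$.* Let $m$ be the measure in Lemma A.2(b). Its total mass is $r(0+)=\rho$. For $s\in(0,\infty)$,
$$
A_h(s)\,P_h\nu(s)=(1-\rho)\,P_b\nu(\infty)+\int A_b(s+u)\,P_b\nu(s+u)\,m(\mathrm du).
$$
To verify this identity, take $\nu=\delta_0$ and $\nu=\delta_t$ with $t>0$, and use linearity. By (2.2) and Lemma A.2(b),
$$
\begin{aligned}
\int A_b(s+u)\,|m|(\mathrm du)&=|m|([0,\infty))+\int_0^\infty a_b(t)e^{-st}\,\widehat{|m|}(t)\,\mathrm dt\\
&\le|m|([0,\infty))+C\{A_h(s)-1\}.
\end{aligned}
$$
Since $A_h\ge1$, inequality (B.5) holds with the constant $1+|m|([0,\infty))+C$.

*(iii) Unboundedness for $p\le4/3$.* Here $\alpha\ge2$. Suppose that $|P_h\nu(s_0)|\le C\|P_b\nu\|$ for some $s_0\in(0,\infty)$ and all finitely supported $\nu$. Then $P_b\nu\mapsto P_h\nu(s_0)$ is a well-defined bounded linear functional on a subspace of $C[0,\infty]$. By the Hahn–Banach and Riesz theorems, it is represented by a finite signed measure $\sigma$ on $[0,\infty]$.

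Taking $\nu=\delta_t$ with $t>0$, and cancelling $\alpha c_bt^{\alpha-1}$, gives
$$
\frac{\rho\,W(\rho c_bt^\alpha)\,e^{-s_0t}}{A_h(s_0)}=W(c_bt^\alpha)\int_{(0,\infty)}e^{-vt}A_b(v)^{-1}\,\sigma(\mathrm dv). \tag{B.6}
$$
Both sides are analytic on $\operatorname{Re}t>0$ and continuous on $\operatorname{Re}t\ge0$. Thus (B.6) holds on the closed right half-plane.

Because $\alpha\ge2$, this half-plane contains $t_1=(z_1/c_b)^{1/\alpha}e^{i\pi/\alpha}$. At $t_1$, the right side of (B.6) vanishes, since $W(-z_1)=0$. The left side does not vanish, since $0<\rho z_1<z_1$ and $W$ has no zero in $(-z_1,0)$ by Lemma A.1(a). This contradiction completes the proof. ∎
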